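# Super-resolution by joint Kullback–Leibler regularization: an oracle inequality for solutions with unknown support

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two kinds of prior knowledge can improve the resolution of a severely ill-posed problem: the support of the solution and its non-negativity. This paper shows how the second can replace the first. The method uses the Kullback–Leibler functional as both residual and regularizor, with a constant prior and with the parameter equal to the noise level $\delta$. The admissible operators include Gaussian blur, diffraction-limited blur and the Laplace transform on a cube.

For a probability density with arbitrary support, the error is bounded by the roughness of the density at the finest length $h\geq\delta^{\vartheta}$ that an informed observer can resolve. This observer knows the support up to a margin of order $h\ln(1/h)$ and has noise level $\delta^{\vartheta}$, with $\vartheta>0$ fixed. No source condition, sparsity or separation is assumed. Explicit rates are derived for finitely many small extended sources and for objects with a $C^2$ edge on a black background. For Gaussian and diffraction-limited blur, under a bound on the Fisher information, these rates are optimal among all methods.

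KEY WORDS: ill-posed problems; regularization; Kullback–Leibler distance; maximum entropy; super-resolution; oracle inequality

## 1. INTRODUCTION

The subject of this paper is the first kind integral equation

$$Ax=y \tag{1}$$

with a non-negative kernel and a non-negative solution $\bar x$. Resmerita and Anderssen [1] studied its regularization by

$$\min_{x\geq0}\; d(y^\delta,Ax)+\alpha\,d(x,x^*) \tag{2}$$

where $d$ is the Kullback–Leibler (KL) functional, $x^*$ is a prior estimate, and the data satisfy

$$d(y^\delta,y)\leq\delta^2 \tag{3}$$

For $\alpha\sim\delta$, they obtained the $L^1$ rate $O(\sqrt\delta)$ under the source condition $\ln(\bar x/x^*)=A^*w$, $w\in L^\infty$.

That condition keeps $\bar x$ away from zero. It therefore excludes a bright object on a black background, which is where entropy methods earned their reputation for resolving detail below the nominal limit of the instrument [2, 3]. For objects made of a few points, this effect is well understood [4]. For extended objects, the classical theory of super-resolution requires the support to be known in advance [5, 6]. This raises the following question: how does (2), which is told nothing about the support, compare with the best method that is told the support?

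We answer it for $x^*=1$, $\alpha=\delta$ and the class of severely ill-posed operators described in Section 3.2. Let $x_\delta$ be the solution of (2) and put $L=\ln(1/\delta)$. Let $\ell(U,\delta)$ be the resolution limit for objects known to lie in an open set $U$. Let $W(\bar x,h)$ be the roughness of $\bar x$ below the length $h$, which is $O(h^2)$ for finite Fisher information and $O(h)$ for bounded variation. Both quantities are defined in Section 3. For a probability density $\bar x$ of finite entropy, the results are as follows.

(i) *Arbitrary supports* (Theorem 5.3). There are $\vartheta,C>0$, depending only on the operator and the dimension, such that

$$d(\bar x,x_\delta)\leq C\,W(\bar x,h),\qquad h=\max\{\ell(U,\delta^\vartheta),\,\delta^\vartheta\} \tag{4}$$

whenever $h$ is small and $U$ contains the support of $\bar x$ with a margin $Ch\ln(1/h)$. No method, even one that knows $U$, satisfies such a bound for all objects in $U$ with $h$ of smaller order than $\ell(U,\delta)$.

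(ii) *Small sources* (Theorem 6.2). Suppose that $\bar x$ is supported in $J$ balls of radius $r\in[e^{-c\sqrt L},1]$, in arbitrary positions. Then the error is at most $C_JW(\bar x,h)$ with $h=r\ln(L/r)/L$. Thus the interior of each source is resolved on the scale of the source itself.

(iii) *Edges* (Theorem 6.3). Suppose that $\bar x$ is bounded, has finite Fisher information inside a $C^2$ domain, and vanishes outside it. Then the error is $O((\ln L/L)^2)$, although $\bar x$ may jump at the boundary.

For Gaussian and band-limited blur, Section 6.4 proves matching lower bounds for (ii) and (iii) on classes with bounded Fisher information. It also shows that, at an edge, linear methods of polynomially bounded norm cannot improve on the order $\ln L/L$.

The price of not knowing the support in (4) is the margin, the floor $h\geq\delta^\vartheta$ and the passage from $\delta$ to $\delta^\vartheta$. We do not claim that these are optimal in general. The background is assumed to be exactly black, and the noise model is (3) throughout.

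Section 2 discusses earlier work and the origin of the ideas used. Section 3 contains the assumptions and defines $W$ and $\ell$. Section 4 reduces the error of $x_\delta$ to an approximation problem. Section 5 proves (4), and Section 6 derives the explicit rates and their optimality.

## 2. POSITIVITY, SUPPORT AND RESOLUTION

### 2.1. Motivation: super-resolution from a known support

The Fourier transform of a compactly supported function is analytic, so it can be extrapolated beyond the observed band. How far this can be done stably is a linear question about the restriction of $A$ to functions with the given support [5–7]. The gain is large when the support is small. In Gaussian deconvolution, compact support is also known to produce rates in powers of $\ln L/L$ [8].

### 2.2. Positivity and nearly black objects

Donoho *et al.* [4] showed that positivity yields super-resolution for discrete signals with few non-zero entries; see also [9]. A detailed stability theory for positive point sources has since been developed [10–13]. For general measures, the guarantees in [14, 15] concern lengths of the order of the reciprocal cut-off frequency. We know of no earlier result that compares positivity with knowledge of an arbitrary support.

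### 2.3. Convergence rates for entropy regularizors

The rates in [1, 16, 17], surveyed in [18], rest on a source condition for $\ln\bar x$. The variational source condition in [19] requires a subgradient at $\bar x$, which for the entropy again means that $\ln\bar x$ is bounded. The rates for moment problems in [20] assume Sobolev smoothness of $\ln\bar x$. None of these results applies to a solution that vanishes on an open set.

### 2.4. The connection with sufficiency and flat extensions

Proposition 4.1 below is a variant of the Pythagorean inequalities in [17, 21]. Lemma 4.2 replaces the source condition by a bound on the information lost under a small random displacement. In the terminology of Kullback and Leibler [22], it asks that this displacement be nearly sufficient.

The main new step is Lemma 5.1. An observer who knows the support can imitate high-frequency exponentials on it by low-frequency functions. These imitations nearly obey the multiplication law of the exponentials on the support. The squared defects in that law are again of low frequency, and they control the error of the imitation *everywhere*. Squares of functions that vanish on the support are a standard tool for point sources [4, 10], and the propagation of algebraic relations underlies the flat extension theorem of Curto and Fialkow [23]. Lemma 5.1 can be read as an approximate flat extension theorem with no finite rank hypothesis.

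Two classical devices are also used: cut-offs made by repeated convolution [24] in Section 5.3, and a window of Kaiser type [25] in Section 6.3.

## 3. NOTATION, ASSUMPTIONS AND AUXILIARY RESULTS

**3.1.** Let $\Omega=(-\frac12,\frac12)^n$. Functions on $\Omega$ are extended by zero. For non-negative $u,v$, put

$$d(v,u)=\int\Big[v\ln\frac vu-v+u\Big],\qquad H^2(v,u)=\int(\sqrt v-\sqrt u)^2$$

Both functionals are jointly convex. Comparing the integrands gives

$$H^2(v,u)\leq d(v,u),\qquad d(v,u)\leq C(\ln M)\,H^2(v,u)\quad\text{if } v\leq Mu,\ M\geq2 \tag{5}$$

Also, $\|v-u\|_1^2\leq2(\|u\|_1+\|v\|_1)H^2(v,u)$.

Write $e_\xi(t)=e^{i\xi\cdot t}$. Let $\mathcal E_B$ be the space of finite sums $p=\sum c_\xi e_\xi$ with $|\xi|\leq B$, equipped with the submultiplicative norm $\|p\|=\sum|c_\xi|$. For a function or measure $u$, put

$$[u]_B=\sup_{|\xi|\leq B}\Big|\int e_\xi\,u\Big|$$

We write $\|\nabla u\|_1=\sum_i\|\partial_iu\|_1$. Unless stated otherwise, the positive constants $c,C$ depend only on $A$ and $n$. The noise level $\delta$ is always below a threshold with the same dependence as the constants.

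**3.2.** Let $Au(s)=\int_\Omega a(s,t)u(t)\,\mathrm dt$ for $s\in\Sigma$. We study the problem

$$\min_{x\geq0}\; d(y^\delta,Ax)+\delta\,d(x,1) \tag{6}$$

under the following standing assumptions.

(A1) The kernel is non-negative, and $c\leq\int_\Sigma a(s,t)\,\mathrm ds\leq C$ on $\Omega$.

(A2) There is $\kappa\in(0,1)$ such that, for every small $\delta$, some $B=B(\delta)\geq\kappa$ satisfies

$$[u]_{3B}\leq\delta^\kappa\big(1+\delta^{-1/2}\|Au\|_1\big) \tag{7}$$

$$\|Au\|_1\leq\kappa^{-1}\big(\delta+[u]_B\big)^\kappa \tag{8}$$

for all real $u\in L^1(\Omega)$ with $\|u\|_1\leq1$.

(A3) The solution $\bar x$ is a probability density on $\Omega$ with $d(\bar x,1)<\infty$. The data $y^\delta\in L^1(\Sigma)$ are non-negative and satisfy (3) with $y=A\bar x$.

*Remark.* Assumption (A2) says that, up to a power of the noise level, the data carry the same information as a band of frequencies. It concerns the operator alone.

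**3.3.** The next lemma verifies the assumptions for the usual severely ill-posed problems.

*Lemma*

Let $\varphi$ be a probability density on $\mathbb R^n$ with a finite absolute moment of some order $\gamma>0$. Then (A1) and (A2) hold for each of the following operators:

(i) $Au=\varphi*u$ on $\Sigma=\mathbb R^n$, where $ce^{-C|\xi|^\beta}\leq|\hat\varphi(\xi)|\leq Ce^{-c|\xi|^\beta}$ for some $\beta>0$ (Gaussian and Cauchy kernels);

(ii) $Au=\varphi*u$ on $\Sigma=\mathbb R^n$, where $\hat\varphi$ has compact support (Fejér and Airy kernels);

(iii) the Laplace transform, $a(s,t)=e^{-s\cdot t}$, with $\Sigma$ a cube.

*Proof*

Assumption (A1) is clear. Let $\|u\|_1\leq1$. In the convolution cases, $\|Au\|_1\leq C\varrho^n\|Au\|_\infty+C\varrho^{-\gamma}$ for every $\varrho>0$. Hence

$$\|Au\|_1\leq C\|Au\|_\infty^{\gamma/(n+\gamma)} \tag{9}$$

(i) Take $B=cL^{1/\beta}$, with $c$ so small that $|\hat\varphi|\geq\delta^{1/4}$ on $|\xi|\leq3B$. Then $[u]_{3B}\leq\delta^{-1/4}\|Au\|_1$, which gives (7). Fourier inversion gives $\|Au\|_\infty\leq C([u]_B+\delta^c)$, and (8) follows from (9).

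For the other two cases, note that $F(z)=\int e^{z\cdot t}u(t)\,\mathrm dt$ is entire and $|F(z)|\leq e^{C|z|}$. Let $Q$ be a cube in $\mathbb R^n$ or $i\mathbb R^n$, and let $Z\subset\mathbb C^n$ be compact. The two-constants theorem, applied in one variable at a time, gives

$$\sup_Z|F|\leq C\big(\sup_Q|F|\big)^c \tag{10}$$

with constants depending on $Q$ and $Z$.

(ii) Fix $B$ with $|\hat\varphi|\geq\frac12$ on $|\xi|\leq3B$. Then (7) holds. By (10) and Fourier inversion, $\|Au\|_\infty\leq C[u]_B^c$, so (9) gives (8).

(iii) Take $B=1$. Then (10) gives (8). Since $Au$ has a bounded Lipschitz constant, (10) also gives $[u]_3\leq C\|Au\|_1^c$. For small $\kappa$, this implies (7) when $\|Au\|_1\leq\delta^{1/4}$. Otherwise, the right-hand side of (7) exceeds $1$. □

**3.4.** For non-negative $g\in L^1(\Omega)$, define the *roughness below the length $h$* by

$$W(g,h)=\int_0^h\omega(g,\tau)\,\frac{\mathrm d\tau}{\tau},\qquad \omega(g,\tau)=\sup_{|z|\leq\tau}H^2\big(g(\cdot-z),g\big)$$

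With the Fisher information $I(g)=4\int_{\mathbb R^n}|\nabla\sqrt g|^2$, one has

$$W(g,h)\leq\tfrac18h^2I(g),\qquad W(g,h)\leq h\|\nabla g\|_1 \tag{11}$$

The triangle inequality gives $\omega(g,s\tau)\leq(1+s)^2\omega(g,\tau)$ for $s>0$, and the same inequality follows for $W$. Since $\omega(\bar x,1)=2$, it also gives

$$W(\bar x,h)\geq h^2/4\qquad(h\leq1) \tag{12}$$

**3.5.** Let $U\subset\Omega$ be open. Consider the pairs of Lipschitz probability densities $x_+,x_-$ with compact support in $U$ such that

$$x_+x_-=0,\qquad\|A(x_+-x_-)\|_1\leq\delta^2$$

These are disjoint objects that produce almost the same data. Define the *resolution limit with known support* as the length scale of the coarsest such pair:

$$\ell(U,\delta)=\sup\frac1{\|\nabla x_+\|_1+\|\nabla x_-\|_1}\qquad(\sup\emptyset=0)$$

The following observation justifies the name. By a *method* we mean any map $T$ from data to non-negative functions. It may depend on $U$ and $\delta$.

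*Proposition*

Suppose that $d(\bar x,Ty^\delta)\leq M\,W(\bar x,h)$ for all $\bar x,y^\delta$ that satisfy (A3) with $\operatorname{supp}\bar x\subset U$. Then $h\geq\ell(U,\delta)/(2M)$.

*Proof*

Take a pair as above and put $y^\delta=\min\{Ax_+,Ax_-\}$. Then $d(y^\delta,Ax_\pm)\leq\|Ax_\pm-y^\delta\|_1\leq\delta^2$. By (5) and the triangle inequality for $H$,

$$\max_\pm d(x_\pm,Ty^\delta)\geq\tfrac14H^2(x_+,x_-) \tag{13}$$

The right-hand side equals $\frac12$. By (11), the left-hand side is at most $Mh(\|\nabla x_+\|_1+\|\nabla x_-\|_1)$. □

## 4. EXISTENCE AND ERROR BOUNDS FOR THE APPROXIMANTS

**4.1.** We first show that $x_\delta$ is nearly as close to $\bar x$ as the exponential of any low-frequency sum of moderate norm.

*Proposition*

Problem (6) has a unique solution $x_\delta$, and $\|x_\delta\|_1\leq C$. For every real $q\in\mathcal E_{3B}$ with $\|q\|\leq\delta^{-\kappa/2}$,

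$$d(\bar x,x_\delta)\leq d(\bar x,e^q)+C\delta^{\kappa/2}$$

*Proof*

The functional is strictly convex, finite at $\bar x$, and lower semicontinuous on $L^1$ by Fatou's lemma. Its sublevel sets are uniformly integrable, hence weakly compact. Existence and uniqueness follow, as in [1, Section 4.1].

Write $x=x_\delta$ and $f=Ax$. Suppose that $x$ vanishes on a set $Z$ of positive measure. Adding $\varepsilon1_Z$ changes the functional by at most $C\varepsilon+\delta|Z|\varepsilon\ln\varepsilon$, which is negative for small $\varepsilon$. Hence $x>0$ a.e. It follows that $y=y^\delta=0$ a.e. on $\{f=0\}$, and we discard that set.

For bounded $v$, one has $|A(xv)|\leq\|v\|_\infty f$. The functional can therefore be differentiated under the integral sign along $x(1+\varepsilon v)$, and this yields

$$\delta\ln x=A^*(y^\delta/f)-A^*1\quad\text{a.e.}$$

Integrating against $x$ and against $\bar x$ gives

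$$\delta\int x\ln x=\int(y^\delta-f),\qquad\delta\int\bar x\ln x=\int\Big(\frac{yy^\delta}f-y\Big) \tag{14}$$

The second integral is finite, because $\ln x$ is bounded below and $\bar x\ln x\leq\bar x\ln\bar x-\bar x+x$. By (3) and (5), $\|y^\delta\|_1\leq C$. Since $x\ln x\geq-1$, the first identity gives $\|f\|_1\leq C$. Thus $\|x\|_1\leq C$ by (A1).

Put $G=\sqrt{yy^\delta}$ and $S=\int(f-G)^2/f$. Subtracting the identities (14) gives

$$\delta\int(x-\bar x)\ln x=H^2(y^\delta,y)-S\leq\delta^2-S$$

Since $x-e^q\leq x(\ln x-q)$, we obtain

$$d(\bar x,x)-d(\bar x,e^q)\leq\int(x-\bar x)(\ln x-q)\leq\delta-\frac S\delta+\|q\|\,[\bar x-x]_{3B}$$

By the Cauchy–Schwarz inequality,

$$\|y-f\|_1\leq\|y-G\|_1+\|G-f\|_1\leq C(\delta+\sqrt S)$$

Hence (7) gives $\|q\|[\bar x-x]_{3B}\leq C\delta^{\kappa/2}(1+\sqrt{S/\delta})\leq C\delta^{\kappa/2}+S/\delta$. □

**4.2.** The next lemma approximates a density by an exponential. No lower bound on the density is needed.

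*Lemma*

Let $g\geq0$ have finite entropy on $\Omega$ and $\|g\|_1\geq1$. For every integer $N\geq1$, there is a real $p\in\mathcal E_{2\sqrt nN}$ such that

$$d(g,e^p)\leq C\,W(g,1/N),\qquad e^p\leq\|g\|_\infty,\qquad\|p\|\leq CN^n(1+\ln\|g\|_1)$$

*Proof*

Regard $g$ as a function on the torus $[-\pi,\pi)^n$. This does not increase $\omega$. Let

$$K_1(s)=c_N\Big|\sum_{j=0}^{N-1}e^{-j/N}e^{ijs}\Big|^4,\qquad K(z)=\prod_{i=1}^nK_1(z_i)$$

with $c_N$ chosen so that $\int K_1=1$. The kernel is even. Summing the geometric series shows that $K_1(s)$ lies between two positive multiples of $N(1+N|s|)^{-4}$ on $[-\pi,\pi]$.

Put $\tilde g=K*g$ and $p=K*\ln\tilde g$. Since $cN^{-3n}\leq\tilde g/\|g\|_1\leq CN^n$, and $p$ has at most $(4N)^n$ coefficients, Parseval's identity gives the bound on $\|p\|$. Jensen's inequality gives $e^p\leq K*\tilde g$. Thus $e^p\leq\|g\|_\infty$ and $\int e^p\leq\int g$. With $g_z=g(\cdot-z)$, it follows that

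$$d(g,e^p)\leq\int g\ln g-\int\tilde g\ln\tilde g=\int K(z)\,d(g_z,\tilde g)\,\mathrm dz \tag{15}$$

Let $P_j$ denote averaging over the nested grids of cubes with side $2\pi2^{-j}/N$. Replacing $\tilde g$ by $P_0\tilde g$ increases the last integral in (15) by $d(\tilde g,P_0\tilde g)\geq0$. Moreover,

$$d(g_z,P_0\tilde g)=\sum_{j\geq0}d(P_{j+1}g_z,P_jg_z)+d(P_0g_z,P_0\tilde g) \tag{16}$$

Indeed, the sum telescopes, and the entropy of $P_jg_z$ tends to that of $g_z$ by Jensen's inequality and Fatou's lemma.

We have $P_{j+1}g_z\leq2^nP_jg_z$. By (5) and the convexity of $H^2$,

$$d(P_{j+1}g_z,P_jg_z)\leq CH^2(g_z,P_jg_z)\leq C\omega(g,2^{-j-1}/N)$$

The sum in (16) is therefore at most $CW(g,1/N)$.

The lower bound on $K$ gives $P_0g_z\leq C(1+N|z|)^{4n}\tilde g$, and hence the same inequality with $P_0\tilde g$ on the right. Convexity also gives

$$H^2(P_0g_z,P_0\tilde g)\leq\int K(z')H^2(g_z,g_{z'})\,\mathrm dz'\leq C(1+N|z|)^2\omega(g,1/N)$$

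By (5), the last term in (16) is at most $C(1+N|z|)^{5/2}W(g,1/N)$. Since $\int K(z)(1+N|z|)^{5/2}\mathrm dz\leq C$, the claim follows from (15). □

## 5. POSITIVITY AS A SUBSTITUTE FOR THE SUPPORT

**5.1.** To reach lengths much smaller than $1/B$, Lemma 4.2 uses frequencies that Proposition 4.1 does not allow. The following notion links the two results.

Call a set $E\subset\mathbb R^n$ *$(R,\varepsilon,M)$-predictable* if, for every $|\xi|\leq R$, there is $p_\xi\in\mathcal E_B$ with

$$\|p_\xi\|\leq M,\qquad|p_\xi-e_\xi|\leq\varepsilon\ \text{ on }E$$

This means that an observer who knows $E$ can extrapolate from the band $B$ to the band $R$. Outside $E$, the functions $p_\xi$ need not resemble $e_\xi$. Nevertheless, they generate one-sided approximations that are valid everywhere.

*Lemma*

Let $E$ be $(R,\varepsilon,M)$-predictable with $0<\varepsilon\leq1\leq M$, and let $m\geq R/B$ be a positive integer. For every real $p\in\mathcal E_R$, there is a real $q\in\mathcal E_{3B}$ such that

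$$q\leq p\ \text{ on }\mathbb R^n,\qquad q\geq p-3m\varepsilon\|p\|\ \text{ on }E,\qquad\|q\|\leq\frac{3mM^2}{\varepsilon}\|p\|$$

*Proof*

We may take $p_0=1$. Fix $|\xi|\leq R$, put $\eta=\xi/m$, and define the defects

$$r_l=p_{l\eta}-e_\eta\,p_{(l-1)\eta},\qquad l=1,\dots,m$$

Then $\|r_l\|\leq2M$, and $|r_l|\leq2\varepsilon$ on $E$. On the whole of $\mathbb R^n$, we have the telescoping identity

$$p_\xi-e_\xi=\sum_{l=1}^me_{(m-l)\eta}\,r_l$$

Consequently,

$$|p_\xi-e_\xi|\leq Q_\xi:=\sum_{l=1}^m\Big(\varepsilon+\frac{|r_l|^2}{4\varepsilon}\Big)\quad\text{on }\mathbb R^n \tag{17}$$

Any two frequencies of $r_l$ differ by at most $2B+|\eta|\leq3B$, so $Q_\xi\in\mathcal E_{3B}$. Also, $\|Q_\xi\|\leq2mM^2/\varepsilon$, and $Q_\xi\leq2m\varepsilon$ on $E$. For $p=\sum c_\xi e_\xi$, define

$$q=\operatorname{Re}\sum c_\xi p_\xi-\sum|c_\xi|\,Q_\xi$$

By (17), $q\leq p$ everywhere. On $E$, we have $p-q\leq(\varepsilon+2m\varepsilon)\|p\|$. Finally, $\|q\|\leq(M+2mM^2/\varepsilon)\|p\|$. □

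In dual form, the lemma is an extrapolation theorem for positive measures.

*Corollary*

Under the same hypotheses, let $\mu$ be a probability measure concentrated on $E$, and let $\mu'$ be any finite non-negative measure on $\mathbb R^n$. Then

$$[\mu-\mu']_R\leq3m\varepsilon+3mM^2\varepsilon^{-1}[\mu-\mu']_{3B}$$

*Proof*

Apply the lemma to $p=\operatorname{Re}(\zeta e_\xi)$ with $|\zeta|=1$. Then $\int p\,\mathrm d(\mu-\mu')\leq3m\varepsilon+\int q\,\mathrm d(\mu-\mu')$. □

**5.2.** Combining the preceding results shows that $x_\delta$ benefits from any extrapolation that the support permits. Put $\vartheta_0=\kappa/(8n+20)$.

*Proposition*

Let $2\sqrt n\leq R\leq\delta^{-\vartheta_0}$. If $\operatorname{supp}\bar x$ is $(R,R^{-n-3},\delta^{-\kappa/8})$-predictable, then

$$d(\bar x,x_\delta)\leq C\,W(\bar x,1/R)$$

*Proof*

Lemma 4.2 with $N=\lfloor R/(2\sqrt n)\rfloor$ gives $p\in\mathcal E_R$ with $\|p\|\leq CR^n$ and $d(\bar x,e^p)\leq CW(\bar x,1/R)$. Apply Lemma 5.1 with $m=\lceil R/\kappa\rceil$. The resulting $q\in\mathcal E_{3B}$ satisfies

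$$\|q\|\leq CR^{2n+4}\delta^{-\kappa/4}\leq\delta^{-\kappa/2}$$

and

$$d(\bar x,e^q)-d(\bar x,e^p)=\int\bar x\,(p-q)+\int_\Omega(e^q-e^p)\leq CR^{-2}$$

Now use Proposition 4.1, the inequality $\delta^{\kappa/2}\leq R^{-2}$, and (12). □

**5.3.** We come to the main result. Since $x_\delta$ does not depend on $U$ or $h$, both may be chosen to suit the unknown solution.

*Theorem*

Assume (A1)–(A3). There are $\vartheta\in(0,1)$ and $C_1>1$, depending only on $A$ and $n$, with the following property. Let $U\subset\Omega$ be open, and suppose that

$$\max\{\ell(U,\delta^\vartheta),\delta^\vartheta\}\leq h\leq1/C_1,\qquad\operatorname{dist}(\operatorname{supp}\bar x,\mathbb R^n\setminus U)\geq C_1h\ln(1/h)$$

Then

$$d(\bar x,x_\delta)+\|x_\delta-\bar x\|_1^2\leq C\,W(\bar x,h)$$

*Proof*

Put $\vartheta=\min\{\vartheta_0,\kappa^2/25\}$ and $\sigma=\delta^{3\vartheta/\kappa}$. For small $\delta$, we have $\delta\leq\sigma\leq\frac12$ and $4/\sigma\leq\delta^{-\kappa/8}$.

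*Step 1: a stability inequality on $U$.* Let $u\in C_c^\infty(U)$ be real, with $\|u\|_1=2$ and $[u]_B\leq2\sigma$. Since $|\int u|\leq2\sigma$, the masses of its positive and negative parts $u_\pm$ differ from $1$ by at most $\sigma$. The densities $x_\pm=u_\pm/\|u_\pm\|_1$ therefore satisfy $[x_+-x_-]_B\leq4\sigma$. By (8),

$$\|A(x_+-x_-)\|_1\leq2\kappa^{-1}(3\sigma)^\kappa\leq\delta^{2\vartheta}$$

The definition of $\ell(U,\delta^\vartheta)$ now gives $1/h\leq\|\nabla x_+\|_1+\|\nabla x_-\|_1\leq2\|\nabla u\|_1$.

By homogeneity, every real $u\in C_c^\infty(U)$ satisfies $\|u\|_1\leq4h\|\nabla u\|_1+\sigma^{-1}[u]_B$. Treating real and imaginary parts separately, we obtain

$$\|u\|_1\leq8h\|\nabla u\|_1+2\sigma^{-1}[u]_B \tag{18}$$

for all complex $u\in C_c^\infty(U)$.

*Step 2: iteration.* Differentiation does not enlarge supports, so (18) can be applied repeatedly. Choose a smooth probability density $\psi$, supported in $|t|\leq C_0h$, with $\|\nabla\psi\|_1\leq1/(32h)$. Here $C_0$ depends only on $n$. Put $R=1/(32\sqrt n\,h)$. For $|\xi|\leq R$, the function $\chi=e_{-\xi}\psi$ satisfies

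$$\|\chi\|_1=1,\qquad\int e_\xi\chi=1,\qquad\|\nabla\chi\|_1\leq\frac1{16h}$$

Let $j$ be the least integer with $2^{1-j}\leq R^{-n-3}$, so that $j\leq C\ln(1/h)$. Let $\mu$ be a complex measure on $E=\operatorname{supp}\bar x$ with total variation at most $1$. Put $u=\mu*\chi*\dots*\chi$, with $j$ factors $\chi$. If $C_1$ is large enough, then $u\in C_c^\infty(U)$.

Let $D_i$ be the sum of the $L^1$ norms of the $n^i$ ordered partial derivatives of $u$ of order $i$. Place the derivatives on different factors $\chi$. This shows that $D_j\leq(16h)^{-j}$ and, by (18),

$$D_i\leq8hD_{i+1}+2\sigma^{-1}(16h)^{-i}[\mu]_B,\qquad0\leq i<j$$

Multiplying by $(8h)^i$ and summing gives

$$\Big|\int e_\xi\,\mathrm d\mu\Big|=\Big|\int e_\xi u\Big|\leq D_0\leq2^{-j}+4\sigma^{-1}[\mu]_B \tag{19}$$

*Step 3: duality.* The set $\mathcal S=\{p\in\mathcal E_B:\|p\|\leq4/\sigma\}$ is convex, and

$$\sup_{p\in\mathcal S}\operatorname{Re}\int p\,\mathrm d\mu=4\sigma^{-1}[\mu]_B$$

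By (19) and the Hahn–Banach theorem, the distance from $e_\xi$ to $\mathcal S$ in $C(E)$ is at most $2^{-j}$. Hence $E$ is $(R,R^{-n-3},\delta^{-\kappa/8})$-predictable.

For large $C_1$, we have $2\sqrt n\leq R\leq\delta^{-\vartheta_0}$. Proposition 5.2 therefore bounds $d(\bar x,x_\delta)$. The $L^1$ bound follows from Section 3.1, because $\|x_\delta\|_1\leq C$. □

## 6. CONVERGENCE RATES

**6.1.** For a finite union of balls, the functions $p_\xi$ can be constructed directly. In Sections 6.1 and 6.2, constants may also depend on $J$.

*Lemma*

Let $E\subset\overline\Omega$ be covered by $J$ balls of radius $r\leq1$. For every integer $k\geq C$, the set $E$ is $(ck/r,\,2^{-k},\,(k/r)^{Ck})$-predictable.

*Proof*

Write $\xi=|\xi|\theta$ with $|\theta|=1$. Let $\eta=c_1/k$, with $c_1$ small, and put

$$z(t)=\frac{e^{i\eta\theta\cdot t}-1}{i\eta},\qquad F(z)=(1+i\eta z)^{|\xi|/\eta}$$

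Then $F(z(t))=e_\xi(t)$ on $\overline\Omega$, and $|F'/F|\leq2|\xi|$ for $|z|\leq1/(2\eta)$. We approximate $F$ on $z(E)$ by a polynomial.

The map $z$ is 1-Lipschitz. Hence $z(E)$ is covered by at most $J$ discs of radius $\rho=2r$ with centres $z_i\in z(E)$. Fix a large constant $D=D(J)$. Whenever two centres are closer than $D\rho$, discard one and multiply $\rho$ by $D+1$. After fewer than $J$ steps, we have a cover with $2r\leq\rho\leq Cr$ whose centres are at least $D\rho$ apart.

Fix $i$, and list the other centres as $w_1,w_2,\dots$ in order of increasing distance $s_l=|w_l-z_i|$. Define

$$f_i(z)=\prod_l\Big(\frac{z-w_l}{z_i-w_l}\Big)^{2^l}$$

For large $D$, we have $\frac12\leq|f_i|\leq2$ on $|z-z_i|\leq32\rho$.

Now consider the disc $|z-w_l|\leq\rho$. There the $l$th quotient has modulus at most $\rho/s_l$. Each earlier quotient has modulus at most $3s_l/(D\rho)\leq s_l/\rho$, and their exponents sum to $2^l-2$. Each later quotient has modulus at most $3$. Thus $|f_i|\leq3^{2^J}(\rho/s_l)^2$. For large $D$, this gives

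$$|f_i(z)|\,|z-z_i|/\rho\leq\tfrac1{16}\qquad(|z-w_l|\leq\rho) \tag{20}$$

Let $|\xi|\leq k/(100\rho)$. Since $|F(z_i)|=1$, we have $|Ff_i^{-k}|\leq4^k$ on $|z-z_i|\leq32\rho$. Let $T_i$ be the Taylor polynomial of $Ff_i^{-k}$ at $z_i$ of degree $k-1$. By Cauchy's estimates, its $l$th coefficient has modulus at most $4^k(32\rho)^{-l}$. It follows that $|F-f_i^kT_i|\leq2\cdot4^{-k}$ on $|z-z_i|\leq\rho$. By (20), $|f_i^kT_i|\leq2\cdot4^{-k}$ on the other discs.

The polynomial $P=\sum_if_i^kT_i$ therefore approximates $F$ on $z(E)$ within $2J4^{-k}\leq2^{-k}$. Its degree is at most $2^Jk$, so $p_\xi=P(z(\cdot))$ belongs to $\mathcal E_B$ once $2^Jc_1\leq\kappa$. Finally, $\|z(\cdot)-z_i\|\leq Ck$, and submultiplicativity gives $\|p_\xi\|\leq(k/r)^{Ck}$. □

**6.2.** Recall that $L=\ln(1/\delta)$, and put

$$\lambda_r=\frac{\ln(L/r)}L$$

*Theorem*

Assume (A1)–(A3). There is $c_2>0$ with the following property. If $\bar x$ is supported in $J$ balls of radius $r\in[e^{-c_2\sqrt L},1]$, then

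$$d(\bar x,x_\delta)\leq C\,W(\bar x,r\lambda_r)\leq C\,r^2I(\bar x)\,\lambda_r^2$$

The constants do not depend on $r$ or on the positions of the balls.

*Proof*

Apply Lemma 6.1 with $k=\lfloor c_3/\lambda_r\rfloor$, where $c_3$ is so small that $(k/r)^{Ck}\leq\delta^{-\kappa/8}$. Put $R=ck/r\leq L/r$. For small $\delta$, we have $\ln(L/r)\leq2c_2\sqrt L$. Hence $k$ is large and $2\sqrt n\leq R\leq\delta^{-\vartheta_0}$. Also,

$$k\geq\frac{c_3}{8c_2^2}\ln(L/r)$$

so $2^{-k}\leq R^{-n-3}$ if $c_2$ is small. Proposition 5.2 and (11) complete the proof. □

**6.3.** A jump makes $W(\bar x,h)$ of order $h$, so Theorem 6.2 gives only $O(\lambda_1)$ for an object with a sharp edge. When the jump is to zero, this rate can be squared. The gain comes from the boundary layer of width $k^{-2}$ that is familiar from Markov's inequality for polynomials of degree $k$.

*Theorem*

Assume (A1)–(A3). Let $E\subset\Omega$ be the closure of an open set with $C^2$ boundary. Suppose that $\bar x$ is bounded, vanishes outside $E$, and satisfies $\sqrt{\bar x}\in H^1(\operatorname{int}E)$. Then

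$$d(\bar x,x_\delta)\leq C\Big(\frac{\ln L}{L}\Big)^2$$

Here $C$ also depends on the shape of $E$, on its distance from $\partial\Omega$, and on bounds for $\|\bar x\|_\infty$ and $\|\sqrt{\bar x}\|_{H^1(\operatorname{int}E)}$.

*Proof*

Let $\nu$ be the outward unit normal. Choose $r_0>0$ such that the $r_0$-neighbourhood of $E$ lies in $\Omega$, and the open ball with centre $z+2r_0\nu(z)$ and radius $2r_0$ misses $E$ for each $z\in\partial E$.

By Sobolev extension, truncation and a cut-off, we can write $\bar x=g1_E$. Here $g\geq0$ is bounded, $I(g)<\infty$, and $g$ vanishes outside the $r_0$-neighbourhood of $E$. For a large integer $k$, Lemma 4.2 gives a real $p\in\mathcal E_{Ck}$ with

$$d(g,e^p)\leq Ck^{-2},\qquad e^p\leq C,\qquad\|p\|\leq Ck^n$$

To suppress $e^p$ outside $E$, we use the entire function $\Phi(s)=(\sin\sqrt s/\sqrt s)^{2n+4}$. It is non-negative on $\mathbb R$ and decreasing on $(-\infty,1]$. For $s\geq0$, it satisfies $\Phi(s)\leq C(1+s)^{-n-2}$ and $\Phi(1-s)\geq cs$. Define

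$$b(t)=k^{n-1}\int_{\partial E}\Phi\big(k^2\Delta(t,z)\big)\,\mathrm dS(z),\qquad\Delta(t,z)=|t-z-r_0\nu(z)|^2-r_0^2$$

Let $t\in E$ and $\rho=\operatorname{dist}(t,\partial E)$. The exterior ball condition gives $\Delta(t,z)\geq\frac12|t-z|^2$. It also gives $|t-z-r_0\nu(z)|\geq r_0+\rho$, and hence $\Delta(t,z)\geq2r_0\rho$. Therefore,

$$b(t)\leq\frac{Ck^{n-1}}{(1+k^2\rho)^2}\int_{\partial E}\frac{\mathrm dS(z)}{(1+k^2|t-z|^2)^n}\leq\frac C{(1+k^2\rho)^2}$$

It follows that $\int_Eb\leq Ck^{-2}$.

Next let $t=z_0+s\nu(z_0)$, with $z_0\in\partial E$ and $0<s\leq r_0$. The quantities $\nu(z)\cdot(z-z_0)$, $\nu(z_0)\cdot(z-z_0)$ and $1-\nu(z)\cdot\nu(z_0)$ are all $O(|z-z_0|^2)$. Thus

$$\Delta(t,z)\leq-r_0s+C|z-z_0|^2$$

On the patch $|z-z_0|\leq c/k$, whose area is at least $ck^{1-n}$, we have $k^2\Delta\leq1-r_0k^2s$. Hence $b(t)\geq ck^2s$. Splitting $\Omega$ into $E$, this outer layer, and the remainder where $g=0$, we obtain

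$$d(\bar x,e^{p-b})\leq d(g,e^p)+C\int_Eb+C\int_{0<\operatorname{dist}(t,E)\leq r_0}e^{-b}\,\mathrm dt\leq Ck^{-2} \tag{21}$$

It remains to lower the frequencies of $p-b$. The function $\Phi(k^2(|t|^2-r_0^2))$ is entire of exponential type at most $Ck$, and its $L^1$ and $L^\infty$ norms are at most $e^{Ck}$. By the Paley–Wiener theorem, $\hat b$ is supported in $|\xi|\leq Ck$. It is also continuous and bounded by $e^{Ck}$. Riemann sums therefore approximate $p-b$ uniformly on $\Omega$ by elements of $\mathcal E_{Ck}$ with norm at most $e^{Ck}$.

Cover $\overline\Omega$ by a fixed number of unit balls, and apply Lemma 6.1 with $C'k$ in place of $k$, where $C'$ is a large integer. Replace each $e_\xi$ in such a sum by $p_\xi$ and take the real part. This gives a real $q\in\mathcal E_B$ with

$$|q-(p-b)|\leq k^{-2}\ \text{ on }\Omega,\qquad\|q\|\leq k^{Ck}$$

By (21), $d(\bar x,e^q)\leq Ck^{-2}$. Choose $k=\lfloor cL/\ln L\rfloor$, with $c$ so small that $\|q\|\leq\delta^{-\kappa/2}$, and apply Proposition 4.1. □

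**6.4.** We finish with lower bounds. Linear methods can produce negative values, so we measure their error by

$$\Psi(v)=\int_\Omega\frac{v^2}{1+|v|}$$

For bounded $\bar x$ and $x\geq0$, a pointwise comparison gives $\Psi(x-\bar x)\leq CH^2(x,\bar x)$, with $C$ depending on $\|\bar x\|_\infty$. Theorem 6.3 thus gives $\Psi(x_\delta-\bar x)\leq C\lambda_1^2$.

*Proposition*

Let $A$ be convolution with a Gaussian density, or with a band-limited density as in Lemma 3.3(ii).

(i) There is $I_0=I_0(n)$ with the following property. Fix a ball in $\Omega$ of radius $r\in[e^{-\sqrt L},1]$. Every method has worst-case error $d(\bar x,Ty^\delta)\geq c\lambda_r^2$ over the densities supported in this ball with $I(\bar x)\leq I_0r^{-2}$.

(ii) Fix $E$ as in Theorem 6.3, with sufficiently large bounds on the two norms of $\bar x$. Every method has worst-case error at least $c\lambda_1^2$ on the resulting class, with $c$ depending also on $E$.

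(iii) Let $T:L^1(\mathbb R^n)\to L^1(\Omega)$ be linear, with $\|T\|\leq\delta^{-D}$ for a fixed $D>0$. For $0\leq z\leq\frac18$, let $x^z$ be the uniform density on the ball with centre $(z,0,\dots,0)$ and radius $\frac14$. Then $\sup_z\Psi(TAx^z-x^z)\geq c\lambda_1$, with $c$ depending also on $D$.

*Proof*

In both cases, $|\hat\varphi(\xi)|\leq Ce^{-c|\xi|^2}$. Suppose that

$$\|u\|_1\leq1,\qquad\Big|\int e_\xi u\Big|\leq(3r|\xi|/k)^k\quad\text{for all }\xi \tag{22}$$

Fourier inversion gives $\|Au\|_\infty\leq(Cr/\sqrt k)^k$. Take $k=\lceil C_2/\lambda_r\rceil$ with $C_2\geq2$. For small $\delta$, we have $k\geq\sqrt L$, and hence $(Cr/\sqrt k)^k\leq\delta^{C_2/5}$. By (9), a suitable $C_2$ makes $\|Au\|_1$ smaller than any prescribed power of $\delta$.

(i) Fix a non-zero $\zeta\in C_c^\infty((0,a_0)^n)$, where $a_0=1/(4\sqrt n)$. Put

$$v(t)=c_k\sum_{l=0}^k(-1)^l\binom kl\zeta(kt_1-a_0l,t_2,\dots,t_n)$$

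with $c_k$ chosen so that $\|v\|_2=1/k$. The terms have disjoint supports in $|t|\leq\frac12$. Consequently,

$$\|\nabla v\|_2\leq C,\qquad\|v\|_\infty\leq Ck^{-1/2},\qquad\Big|\int e_\xi v\Big|\leq(|\xi|/k)^k\|v\|_1$$

Fix a probability density $g_0$ supported in the unit ball, with smooth square root, that equals a positive constant on $|t|\leq\frac12$. For large $k$, the functions $g_0\pm v$ are probability densities with Fisher information at most some $I_0(n)$. They satisfy $H^2(g_0+v,g_0-v)\geq ck^{-2}$.

Rescale them to the given ball, preserving mass, to obtain $x_\pm$. The function $u=(x_+-x_-)/2$ satisfies (22), so $\|A(x_+-x_-)\|_1\leq\delta^2$ for a suitable $C_2$. The argument leading to (13) proves the claim.

(ii) Fix a ball inside $E$, take $u$ as in (i), and apply the same argument to $x_\pm=|E|^{-1}1_E\pm u$.

(iii) Interpolate $z\mapsto x^z$ at $k$ Chebyshev nodes of $[0,\frac18]$. The remainder $u^z$ satisfies $\|u^z\|_1\leq Ck$ and $|\int e_\xi u^z|\leq|\xi|^k/k!$. Thus $u^z/(Ck)$ satisfies (22) with $r=1$, and a suitable $C_2$ gives $\|Au^z\|_1\leq\delta^{D+1}$. All the functions $TAx^z$ therefore lie within $L^1$ distance $\delta$ of one space $V$ of dimension at most $k$.

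Write $t=(t_1,t')$ and $z_i=i/(16k)$. For $1\leq i\leq2k$, define

$$S_i=\Big\{t:\ |t'|<\tfrac18,\ \ z_{i-1}<t_1-\sqrt{\tfrac1{16}-|t'|^2}<z_i\Big\}$$

These sets are disjoint and have measure $c/k$. Let $\Pi v\in\mathbb R^{2k}$ be the vector of the averages of $v$ over them. Then $\Pi(x^{z_i}-x^{z_{i-1}})$ is the $i$th coordinate vector multiplied by $\|x^0\|_\infty\geq1$.

The squared distances of the $2k$ coordinate vectors from $\Pi V$ sum to at least $k$, so one of these distances is at least $1/\sqrt2$. Hence some $z$ satisfies $\operatorname{dist}(\Pi x^z,\Pi V)\geq1/(2\sqrt2)$. For this $z$,

$$|\Pi(TAx^z-x^z)|\geq\frac1{2\sqrt2}-Ck\delta\geq\frac14$$

The integrand of $\Psi$ is convex. Jensen's inequality on each $S_i$ now gives $\Psi(TAx^z-x^z)\geq c/k\geq c\lambda_1$. □
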